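\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bz}{\mathbf z}
\newcommand{\tn}[1]{\|#1\|_{*}}

\begin{document}
\title{Minimax Rates for Personalized Dose Finding\\ from Observational Data with Many Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individualized dose rule maps a patient's covariates to a dose. Learning one from observational data requires adjustment for confounders, and stratifying on a few dozen categorical confounders already gives more strata than patients. We determine how accurately the rule can be estimated from $n$ patients in $K$ strata. We assume that the optimal rule lies in a parametric class of dimension $n^{o(1)}$, that each dose-response curve has H\"older smoothness $s\ge2$ and a single nondegenerate peak, and that the distribution of covariates and dose is at least a fixed multiple of the uniform one. Curves and propensities are otherwise unrelated across strata. We find the minimax rate up to a factor $n^{o(1)}$: for every $s$ when the covariates are categorical, and for $s\le3$ when there are also continuous covariates of any fixed dimension and smoothness. With categorical covariates, stratification leaves the exponent unchanged up to $K=n^{2s/(2s+1)}$, and polynomial rates persist up to $K=n^{2-\eta}$ for any $\eta>0$. In between, the exponent passes through a sequence of phases governed by rare, specially spaced matched sets. The rate is attained by a confidence set that uses known smoothness and curvature bounds, needs no propensity estimate and has finite-sample coverage. If the rule class may be misspecified, its best member cannot be estimated uniformly consistently once $K\ge n^{1+\eta}$.
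\end{abstract}

\section{Introduction}

For many drugs the right dose differs greatly between patients, and much of the evidence on it comes from medical records. The doses in such records were chosen by physicians, in the light of genotype, diagnosis, other medications and local custom. A statistical dose rule must be adjusted for all of these, even if it finally uses only a few. Most of them are categorical, and there is seldom a credible model for how they determined the dose.

Several methods estimate a dose rule by maximizing a smoothed estimate of its value. They include outcome weighted learning \citep{czk} and kernel weighting \citep{kz,afx}, whose guarantees need a known propensity or sufficiently accurate estimates of nuisance functions. \citet{dem} instead restrict the form of the dose-response curve. The kernel assisted learning of \citet{zhu} smooths the outcome directly, treats categorical covariates by stratification and aims at inference for the coefficients of the rule.

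The warfarin analysis of \citet{zhu} shows the difficulty. To keep the strata well populated they used only two categorical variables, and they note that omitted ones, such as the CYP2C9 genotype, matter for dosing. Their theory also assumes a smooth joint density of covariates and dose. It is natural to ask whether these restrictions belong to the method or to the problem. How many confounders can be adjusted for, and at what cost, when positivity is all that is known about the assignment of doses?

In this article we answer this question for a correctly specified parametric rule, dose-response curves of smoothness $s\ge2$ with a nondegenerate peak, and a design bounded below by a multiple of the uniform distribution. The answer is the exact minimax exponent for every number $K$ of strata. It holds for all $s$ with categorical covariates, and for $s\le3$ when continuous covariates are added. In the remaining case we prove upper and lower bounds that locate exactly where confounding begins to change the exponent, but that need not agree beyond that point.

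Well populated strata turn out to be unnecessary. Even when most patients are alone in their stratum, a few strata hold $j$ patients whose doses differ from the optimal one by small amounts $u_1,\dots,u_j$ with $\sum_i1/u_i\approx0$. Such a set measures the slope of its curve with unusually small bias. With categorical covariates we show that no procedure improves on the exponent these sets give, and that the best $j$ changes with $K$. The lower bound holds even for designs within any fixed small distance of the uniform one. We also show that correct specification is essential: without it the largest usable number of strata falls from about $n^2$ to at most about $n$.

The closest work on many strata is by \citet{zeng}, who study the average effect of a binary treatment. They show that consistency requires $K=o(n\log n)$, and that $K=o(n^2)$ suffices when the effect is homogeneous. Our two consistency thresholds are analogues of theirs. The rates between the thresholds, and the role of sets larger than pairs, come from the continuous dose. For continuous covariates, \citet{bk} give upper bounds for the average dose-response curve using smoothness of the propensity, and \citet{cg} study integrals over submanifolds, of which the value of a dose rule is an example. Rough designs have been studied for variance estimation \citep{shen,dob,al} and for conditional effects of a binary treatment \citep{hl}. These works do not treat the location of an optimal dose. We borrow from \citet{dob} the idea of combining very close observations with a local polynomial correction at a coarser scale. Our lower bound uses priors under which design and regression are dependent, as in \citet{rob}, and moment matching, as in \citet{wy} and \citet{al}. Its main new ingredient is Lemma~\ref{lem:vanish}.

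Section 2 describes the problem and the method. Section 3 states the theoretical results, and Section 4 works them out in particular settings. Section 5 discusses what remains open. All proofs are in the appendix.

\section{Method}

\subsection{Problem Setting}

We observe independent copies $(X_i,A_i,Y_i)$, $i=1,\dots,n$, of covariates $X$, a dose $A\in[0,1]$ and an outcome $Y\in[0,1]$, with larger outcomes preferred. Here
\[
X=(W,S)\in\mathcal X=[0,1]^d\times\{1,\dots,K\},
\]
where $W$ holds $d\ge0$ continuous covariates and $S$ labels the combination of all categorical ones. Let $\mu$ be the uniform distribution on $\mathcal X$ and let $m(x,a)=E(Y\mid X=x,A=a)$. Under consistency, positivity and no unmeasured confounding, a rule $\pi$ has value $V(\pi)=E\,m\{X,\pi(X)\}$. Following \citet{zhu}, we consider the rules
\[
\pi_\beta(x)=g\{\beta^T\phi(x)\},\qquad \beta\in\Theta=\{\beta\in\mathbb R^p:\|\beta\|_1\le B\},
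\]
with a known link $g$ and known features $\phi:\mathcal X\to[-1,1]^p$. Both $K$ and $p$ may grow with $n$. We write $|\cdot|$ for the Euclidean norm.

For $t>0$, the H\"older norm $\|\psi\|_t$ is the maximum of the supremum norms of the derivatives of $\psi$ of orders $0,\dots,\lceil t\rceil-1$ and the H\"older seminorm, with exponent $t-\lceil t\rceil+1$, of those of highest order. Fix $s\ge2$, $\alpha>0$, $L\ge1$ and $0<\nu\le1/4$. Let $\mathcal H$ consist of the functions $m$ whose sections along the dose have $\|\cdot\|_s\le L$ and whose sections along each coordinate of $w$ have $\|\cdot\|_\alpha\le L$. Let $\mathcal M(\beta)$ consist of those $m\in\mathcal H$ with
\begin{equation}\label{eq:peak}
\{\pi_\beta(x)-a\}\,\partial_am(x,a)\ge\nu\{\pi_\beta(x)-a\}^2\qquad\text{for all }x,a.
\end{equation}
Thus every curve rises to a nondegenerate peak at $\pi_\beta(x)$ and then falls. Its baseline and shape may change freely from one stratum to another.

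\subsection{Method}

We condition on the covariates and doses and compare candidate rules in pairs. The construction follows the general theory of testing convex hypotheses \citep{don,gjn} and of estimation by testing \citep{bir}; see \citet{ak} for conditional inference on treatment effects.

Let $\Theta_n\subset\Theta$ be a $1/n$-net for $\|\cdot\|_1$ with at most $(1+2Bn)^p$ points, and let $\bar g=\max g'$. For $\beta\in\Theta_n$, let $\mathcal M^+(\beta)$ consist of the $m\in\mathcal H$ that satisfy \eqref{eq:peak}, with $\nu/2$ in place of $\nu$, wherever $|\pi_\beta(x)-a|\ge2\bar g/n$. This set is convex, and it contains $\mathcal M(\tilde\beta)$ whenever $\|\tilde\beta-\beta\|_1\le1/n$. Let $\mathcal C_\beta\subset\mathbb R^n$ be the closure of
\[
\big\{\big(m(X_i,A_i)\big)_{i\le n}:m\in\mathcal M^+(\beta)\big\},
\]
and discard $\beta$ if this set is empty.

Let $\Delta(\beta,\beta')$ be the distance between $\mathcal C_\beta$ and $\mathcal C_{\beta'}$. When it is positive, take closest points $y\in\mathcal C_\beta$ and $y'\in\mathcal C_{\beta'}$. With $\mathbf Y=(Y_1,\dots,Y_n)^T$ and a level $\gamma\in[1/n,1)$, we say that $\beta'$ rejects $\beta$ if
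\begin{equation}\label{eq:test}
\frac{(y-y')^T(\mathbf Y-y)}{\Delta(\beta,\beta')}<-z_n,\qquad z_n=\{\tfrac12\log(\#\Theta_n/\gamma)\}^{1/2}.
\end{equation}
The confidence set $\hat{\mathcal B}$ consists of the points of $\Theta$ within $\|\cdot\|_1$-distance $1/n$ of a grid point that is neither discarded nor rejected. The estimator $\hat\beta$ is the first such grid point in a fixed order, or $0$ if there is none.

\subsection{Computational Details}

The constraints defining $\mathcal M^+(\beta)$ do not link different strata. Hence $\Delta^2(\beta,\beta')$ is a sum of convex minimization problems, one for each occupied stratum. No bandwidth, matching rule or propensity model has to be chosen, but $s,\alpha,L$ and $\nu$ must be supplied. The grid grows exponentially with $p$, and we make no claim of computational efficiency.

\section{Theoretical Results}

We use the following assumptions, with a fixed constant $0<c_0<1$.

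\begin{assumption}\label{A1}
The link $g$ maps $[-B,B]$ into $(0,1)$ and has a continuous positive derivative. The first feature equals $1$, and $\mu\{x:|\beta^T\phi(x)|\ge c_0|\beta|\}\ge c_0$ for all $\beta\in\mathbb R^p$.
\end{assumption}

\begin{assumption}\label{A2}
$m\in\mathcal M(\beta^*)$ for some $\beta^*\in\Theta$.
\end{assumption}

\begin{assumption}\label{A3}
The distribution of $(X,A)$ is at least $c_0$ times the uniform distribution on $\mathcal X\times[0,1]$.
\end{assumption}

Assumption~\ref{A1} excludes collinear features. By the Paley--Zygmund inequality, its condition on $\phi$ holds for an intercept and the main effects of any number of markers coded $\pm1$, in which case $p=1+\log_2K$. Assumption~\ref{A2} says that the rule class is correctly specified. Assumption~\ref{A3} is positivity together with a lower bound on the covariate distribution. It allows discontinuous propensities and doses heaped at standard values.

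To state the rates, put
\begin{gather*}
\bar\alpha=\min(\alpha,1),\qquad D=d/\bar\alpha,\qquad \sigma=1+sd/\alpha,\qquad \kappa_j=\min(j,s-1),\\
\lambda=\min(1,n/K),\qquad b=\min\big[1,\max\{(K/n)^{1/\sigma},\,n^{-1/(2s+1)}\}\big].
\end{gather*}
For a sequence of exponents $e=(e_j)$ define
\begin{equation}\label{eq:rate}
\varepsilon_n(e)=b^{s-1}\min\Big\{1,\ \min_{2\le j\le s}\big(nb^{2s+1}\lambda^{j-1}\big)^{-1/e_j}\Big\},
\end{equation}
where $j$ runs over integers. Let $\overline\varepsilon_n$ and $\underline\varepsilon_n$ be the rates given by
\[
\overline e_j=\{3+(j-1)D\}(1+1/\kappa_j),\qquad \underline e_j=(3+D)(1+1/\kappa_j).
\]
Constants $c,C>0$ never depend on $n$, $K$, $p$ or $\gamma$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{A1} and \ref{A2}, the set $\hat{\mathcal B}$ contains $\beta^*$ with probability at least $1-\gamma$, conditionally on any values of the covariates and doses. If Assumption~\ref{A3} also holds, then with probability at least $1-C/n$,
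\[
\operatorname{diam}(\hat{\mathcal B})\le C(p\log n)^{1/2}\,\overline\varepsilon_n .
\]
\end{theorem}

For $\eta_1>0$, let $\mathcal P(\eta_1)$ be the set of distributions that satisfy Assumption~\ref{A2}, have a binary outcome, and give $(X,A)$ a density $f$ relative to the uniform distribution with $|f-1|\le\eta_1$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{A1}, for all $\eta,\eta_1>0$ and every sequence $K=K_n$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P(\eta_1)}P\big(|\tilde\beta-\beta^*|\ge n^{-\eta}\underline\varepsilon_n\big)\ge\frac12,
\]
where the infimum is over all estimators. If $K/n^2\to\infty$, the same holds with a positive constant in place of $n^{-\eta}\underline\varepsilon_n$.
\end{theorem}

The next result concerns the target of \citet{zhu}, the best rule in a class that need not contain the optimal one. We state it for the simplest class, that of constant doses.

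\begin{theorem}\label{thm:mis}
Let $p=1$ and let Assumption~\ref{A1} hold. In the definition of $\mathcal P(\eta_1)$, replace Assumption~\ref{A2} by the conditions that $m\in\mathcal H$ and that $m(x,a)+a^2/8$ is concave in $a$. Let $\beta^*$ maximize $V(\pi_\beta)$. Then the inequality of Theorem~\ref{thm:lower} holds with $b^{s-1}$ in place of $\underline\varepsilon_n$. If $K\ge n^{1+\eta}$ for some $\eta>0$, no estimator of $\beta^*$ is uniformly consistent.
\end{theorem}

If $d=0$, the two sequences of exponents coincide. If $s\le3$, both rates are determined by $j=2$, and $\overline e_2=\underline e_2$. Taking $\gamma=1/n$ therefore gives our main conclusion.

\begin{corollary}\label{cor}
Suppose that $p=n^{o(1)}$ and that $d=0$ or $s\le3$. Then $\overline\varepsilon_n=\underline\varepsilon_n$, and this is the minimax rate for $\beta^*$ under Assumptions~\ref{A1}--\ref{A3}, up to a factor $n^{o(1)}$.
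\end{corollary}

Under these assumptions $V(\pi_{\beta^*})-V(\pi_\beta)$ lies between $c|\beta-\beta^*|^2$ and $Cp|\beta-\beta^*|^2$. The optimal exponent for the loss in value is therefore twice that for the coefficients.

\section{Rates in Particular Settings}

In this section $p=n^{o(1)}$ and $K=n^{\xi+o(1)}$ with $0\le\xi<2$. We write the minimax rate as $n^{-\rho+o(1)}$.

With categorical covariates only, Corollary~\ref{cor} gives
\begin{equation}\label{eq:phases}
\rho=\begin{cases}
\dfrac{s-1}{2s+1},& \xi\le\dfrac{2s}{2s+1},\\[3mm]
\dfrac{s-1}{3s}\{s-(s-1)\xi\},&\dfrac{2s}{2s+1}\le\xi\le1,\\[3mm]
\displaystyle\max_{2\le j\le s}\dfrac{\kappa_j}{3(\kappa_j+1)}\{j-(j-1)\xi\},&1\le\xi<2.
\end{cases}
\end{equation}
The first line is the classical exponent for locating the peak of one regression curve \citep[see][]{mul}. In the last line, for $j+1\le s-1$, sets of size $j+1$ beat sets of size $j$ exactly when $\xi<1+1/\{j(j+3)\}$. The number of phases thus grows without bound with $s$. Table~\ref{tab} shows the case $s=4$. At $K=n$ the exponent stays below $1/3$ for every $s$, although the classical exponent tends to $1/2$.

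\begin{table}[ht]
\centering
\caption{Minimax exponent for categorical covariates and $s=4$.\label{tab}}
\begin{tabular}{lcccc}
\toprule
Range of $\xi$&$[0,8/9]$&$[8/9,1]$&$[1,11/10]$&$[11/10,2)$\\
\midrule
Exponent $\rho$&$1/3$&$(4-3\xi)/4$&$(3-2\xi)/4$&$2(2-\xi)/9$\\
\bottomrule
\end{tabular}
\end{table}

The last line of \eqref{eq:phases} has a simple explanation. Take $j$ patients from one stratum whose doses lie at offsets $u_i$ of order $h$ from a candidate optimum. The derivative of their interpolating polynomial estimates the slope there with noise of order $1/h$. Its bias is usually of order $h^{j-1}$, but is of order $h^{\kappa_j}$ if $\sum_i1/u_i=0$. This is the superconvergence of polynomial interpolation \citep[e.g.][]{zha}. To keep the bias below $\varepsilon$ we take $h=\varepsilon^{1/\kappa_j}$, and the admissible offsets then have volume of order $h\varepsilon$. There are about $n\lambda^{j-1}h\varepsilon$ such sets, each carrying information $(h\varepsilon)^2$. The rate solves $n\lambda^{j-1}(h\varepsilon)^3=1$.

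With continuous covariates only and $s=\alpha=3$, Corollary~\ref{cor} gives
\[
\rho=\frac27\quad(d\le6),\qquad \rho=\frac{8d+6}{3(d+1)(d+3)}\quad(d\ge6).
\]
For $d>6$ this exceeds $2/(d+1)$, which by Theorem~\ref{thm:mis} bounds the exponent for the best rule in a possibly misspecified class.

Finally, all the exponents $\overline e_j$ and $\underline e_j$ exceed $(2s+1)/(s-1)$. Theorems~\ref{thm:upper} and \ref{thm:lower} therefore show, for every $s\ge2$, $d$ and $\alpha$, that the classical exponent $(s-1)/(2s+1)$ is attainable if and only if $\xi\le s(2-d/\alpha)/(2s+1)$.

\section{Discussion and Conclusion}

Under our assumptions, a correctly specified dose rule can be estimated at a polynomial rate, with valid confidence sets, even when strata greatly outnumber patients. The reason is that any stratum with a favorable arrangement of doses is informative about the coefficients that all strata share. The best rule in a misspecified class depends on the slopes in all strata, including those where the slope cannot be measured. Robustness to misspecification therefore has a high price when there are many confounders.

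Three questions remain open. Our bounds need not match when $d\ge1$, $s>3$ and the classical exponent is unattainable. We have not determined the factor $n^{o(1)}$. We have also assumed known smoothness, and an adaptive estimator that is cheap to compute would be of practical interest.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Throughout the appendix, $a_0\in(0,1/4]$ is such that $g([-B,B])\subset[a_0,1-a_0]$. When $d=0$, cubes in $\mathbb R^d$ are single points and conditions on the continuous covariates are void.

\subsection{Coverage and Choice of Scales}

Let $\beta\in\Theta_n$ be within $1/n$ of $\beta^*$. The conditional mean $\mathbf m$ of $\mathbf Y$ lies in $\mathcal C_\beta$, so convexity gives $(y-y')^T(\mathbf m-y)\ge0$. By Hoeffding's inequality each $\beta'$ rejects $\beta$ with probability at most $\exp(-2z_n^2)$. A union bound proves the coverage statement.

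If neither of $\beta,\beta'$ rejects the other, adding their two test statistics gives $\Delta(\beta,\beta')\le2z_n$. It remains to show that distant grid points have $\Delta>2z_n$. Put $\ell=p\log n$, so that $z_n^2\le C\ell$.

Fix $j$ attaining the inner minimum in $\overline\varepsilon_n$. For a large constant $C_1$, let
\[
b_1=\min\big[1,\max\{b,(C_1\ell/n)^{1/(2s+1)}\}\big],\qquad
r=\Big(\frac{C_1\ell}{nb_1^{2s+1}\lambda^{j-1}}\Big)^{1/\overline e_j},\qquad h=r^{1/\kappa_j}.
\]
Since $\overline e_j>(2s+1)/(s-1)$, both $\overline\varepsilon_n$ and $b_1^{s-1}r$ are at least $n^{-(s-1)/(2s+1)}$. Treating the cases $b_1=b$ and $b_1>b$ separately, we obtain
\begin{equation}\label{eq:scale}
b_1^{s-1}\min(r,1)\le(C_1\ell)^{1/2}\overline\varepsilon_n .
\end{equation}
If $b_1<1$, then $\lambda=1$ and $r\le1$. So $r>1$ forces $b_1=1$, and the diameter bound then follows from \eqref{eq:scale} because $\Theta$ is bounded. From now on $r\le1$.

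Fix grid points with $|\beta-\beta'|\ge C_2b_1^{s-1}r$, where $C_2$ is large. Let
\[
\mathcal E=\{x:|(\beta-\beta')^T\phi(x)|\ge c_0|\beta-\beta'|\},\qquad t(x)=\{\pi_\beta(x)+\pi_{\beta'}(x)\}/2 .
\]
Then $\mu(\mathcal E)\ge c_0$. Take any $m\in\mathcal M^+(\beta)$ and $\tilde m\in\mathcal M^+(\beta')$. For $x\in\mathcal E$, the dose $t(x)$ is at distance at least $c|\beta-\beta'|\ge2\bar g/n$ from both rules, and the two slopes there have opposite signs. Hence $F=m-\tilde m$ satisfies
\begin{equation}\label{eq:slope}
|\partial_aF\{x,t(x)\}|\ge cC_2b_1^{s-1}r\qquad(x\in\mathcal E).
\end{equation}

\subsection{The Slope from One Matched Set}

\begin{lemma}\label{lem:set}
Let $u_i=hy_i$ for $i=1,\dots,j$, where
\begin{equation}\label{eq:nodes}
\frac ij\le y_i\le\frac{2i+1}{2j}\quad(i<j),\qquad
\Big|y_j+\Big(\sum_{i<j}\frac1{y_i}\Big)^{-1}\Big|\le\frac{r}{2j^2h^{j-1}} .
\end{equation}
Every $\psi$ on $[-1,1]$ with $\|\psi\|_s<\infty$ satisfies $|\psi'(0)|\le C\{h^{-1}\max_i|\psi(u_i)|+r\|\psi\|_s\}$.
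\end{lemma}

\begin{proof}
Since $j-1\le\kappa_j$, we have $r\le h^{j-1}$. The $y_i$ thus lie in $[-1,1]$ and are separated by a constant. If $\mathcal I\psi$ is the Lagrange interpolant at the $u_i$, it follows that $|(\mathcal I\psi)'(0)|\le Ch^{-1}\max_i|\psi(u_i)|$.

Let $\omega(u)=\prod_i(u-u_i)$. The number $h^{1-j}\omega'(0)$ is affine in $y_j$ with bounded slope, and vanishes when $\sum_i1/y_i=0$. So $|\omega'(0)|\le Cr$.

Write $\psi$ as its Taylor polynomial at $0$ of degree $\min(j,\lceil s\rceil-1)$ plus a remainder. The remainder has derivative zero at $0$ and is at most $C\|\psi\|_s|u|^{\kappa_j+1}$. Interpolation reproduces degrees below $j$, and $u^j-\mathcal Iu^j=\omega$. Therefore $|(\psi-\mathcal I\psi)'(0)|\le C\|\psi\|_s\{|\omega'(0)|+h^{\kappa_j}\}\le Cr\|\psi\|_s$.
\end{proof}

We also need a fact about the coarser scale. There are fixed cubes $U_1,\dots,U_M$ in $[0,1]^d\times[-1,1]$ with the following property. If the highest-order H\"older seminorms of all coordinate sections of a function are at most $2L$, and its modulus is at most $1$ at one point of each $U_k$, then the full H\"older norms of its sections are at most $C$.

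To see this, apply one-dimensional Lagrange interpolation in each coordinate in turn. This approximates the function uniformly, within a constant, by a polynomial of bounded degree. Such a polynomial is bounded by a multiple of its values on a fixed tensor grid, and by continuity on any small perturbation of the grid. Take the $U_k$ to be small cubes around the grid points. The function is then bounded, and its intermediate derivatives are controlled by its supremum and its highest-order seminorms.

\subsection{Counting Matched Sets}

By Assumption~\ref{A3}, each $(X_i,A_i)$ may be regarded as a uniform draw with probability $c_0$. On an enlarged probability space, and outside an event of probability $Ce^{-cn}$, the design therefore contains a uniform Poisson process with mean size $c_0n/2$. Give each of its points two independent uniform labels: one of $R=\lceil nb_1^\sigma/K\rceil$ groups and one of $j+M$ roles.

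Divide $[0,1]^d$ into cubes of side $\delta=1/\lceil b_1^{-s/\alpha}\rceil$. A \emph{column} consists of the points with a given stratum, cube and group. The columns are independent, and their number is of order $nb_1/\lambda$. In each column, each role has mean count of order $\lambda$ in a dose interval of length $2a_0b_1$.

Within a column, rescale the cube to $[0,1]^d$ and call the rescaled covariate $v$. A point of role 1 with covariates $x_1$ defines the rescaled dose $u=\{a-t(x_1)\}/(a_0b_1)$. We search the roles in order, each time keeping one admissible point:
\begin{enumerate}
\item role 1 must have $x_1\in\mathcal E$ and $u_1$ as in \eqref{eq:nodes};
\item role $i=2,\dots,j$ must have $u_i$ as in \eqref{eq:nodes} and $|v_i-v_1|^{\bar\alpha}\le rh$;
\item if $b_1<1$, role $j+k$ must have $(v,u)\in U_k$, for $k=1,\dots,M$.
\end{enumerate}
Call the column good if every search succeeds. The roles are independent Poisson processes, so each search succeeds with conditional probability at least a constant times its expected count. The lengths of the dose intervals in the first two steps multiply to a constant times $h^j\cdot r/h^{j-1}=rh$. The third step has probability bounded below, since there $\lambda=1$. A column is thus good with probability at least $c\lambda^j(rh)^{1+(j-1)D}$ times the fraction of its cube that lies in $\mathcal E$. The expected number of good columns is at least
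\[
\mathcal N=c\,nb_1\lambda^{j-1}(rh)^{1+(j-1)D},\qquad\text{and}\qquad \mathcal N(b_1^srh)^2=cC_1\ell .
\]

We claim that every good column has a point where $|F|>b_1^srh$. Suppose not, and let $\tilde F(v,u)$ be $b_1^{-s}F$ in the rescaled coordinates. Its sections have bounded H\"older norms. This is immediate if $b_1=1$, and follows from the property of the $U_k$ otherwise. Hence
\[
|\tilde F(v_1,u_i)|\le rh+C|v_i-v_1|^{\bar\alpha}\le Crh\qquad(i\le j).
\]
Lemma~\ref{lem:set} gives $|\partial_u\tilde F(v_1,0)|\le Cr$, which contradicts \eqref{eq:slope} for large $C_2$.

By the Chernoff bound there are at least $\mathcal N/2$ good columns, except with probability $\exp(-\mathcal N/8)\le\exp(-cC_1\ell)$. This event does not depend on $m$ or $\tilde m$, so on it $\Delta^2(\beta,\beta')\ge cC_1\ell$. There are at most $\exp(C\ell)$ pairs of grid points. For large $C_1$, with probability at least $1-C/n$, all pairs with $|\beta-\beta'|\ge C_2b_1^{s-1}r$ therefore have $\Delta>2z_n$. Then $\operatorname{diam}(\hat{\mathcal B})\le C_2b_1^{s-1}r+2/n$, and \eqref{eq:scale} completes the proof. \qed

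\section{Proof of Theorem \ref{thm:lower}}

We construct two priors whose optimal rules are the constants $\theta_0=g(0)$ and $\theta_0+\epsilon$, and whose data distributions have total variation distance tending to zero. The corresponding coefficients differ by at least $\epsilon/\bar g$, so the theorem follows by the usual reduction to testing. Fix $\eta\in(0,1/2)$. Since $\eta$ is arbitrary, it suffices to reach $\epsilon\ge cn^{-s\eta}\underline\varepsilon_n$. Constants may now depend on $\eta$ and $\eta_1$.

The idea is to hide the shift of the peak by changing the curve so that its values at the observed points hardly move. Lemma~\ref{lem:vanish} does this with knowledge of the points. Lemma~\ref{lem:priors} obtains the same effect without that knowledge, by making the curve and the design density dependent.

\subsection{The Two Experiments}

Let $m_0(a)=1/2-(a-\theta_0)^2/4$. Suppose that all sections of $m-m_0$ have H\"older norm at most $1/8$, and that $\partial_am\{x,g(\beta_1)\}=0$ for all $x$. Then $m$ takes values in $[1/8,7/8]$, and $\partial_a^2m\le-3/8$ almost everywhere. Thus $m\in\mathcal M\{(\beta_1,0,\dots,0)^T\}$.

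Let $\chi$ be smooth and compactly supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Put $\psi_0(u)=u\chi(u)$.

If $b=n^{-1/(2s+1)}$, take $f=1$, $b_*=a_0b$ and $\epsilon=n^{-\eta}b_*^{s-1}$. Compare $m_0$ with $m_0+(\epsilon b_*/2)\psi_0\{(a-\theta_0)/b_*\}$, which peaks at $\theta_0+\epsilon$. The Kullback--Leibler divergence is at most $Cn\epsilon^2b_*^3\to0$, and we are done.

Otherwise $b=\min\{1,(K/n)^{1/\sigma}\}$. Set
\[
b_*=a_0\min\{1,(K/n^{1+\eta})^{1/\sigma}\},\quad \delta=b_*^{s/\alpha},\quad \tau=c_1b_*^s,\quad \lambda_*=nb_*^\sigma/K,\quad J=\lceil2/\eta\rceil,
\]
with $c_1$ small. Then $a_0n^{-\eta}b\le b_*\le b$ and $\lambda_*\le\min(\lambda,n^{-\eta})$.

Let $Q=[-1,1]^d$ and $\mathcal Z=Q\times[-1,1]$. A \emph{box} is a set $(w_0+\delta Q)\times[\theta_0-b_*,\theta_0+b_*]$ in one stratum, where $w_0\in\delta\mathbb Z^d$ and $w_0+\delta Q$ meets $[0,1]^d$. We identify it with $\mathcal Z$ through $z=(v,u)=((w-w_0)/\delta,(a-\theta_0)/b_*)$. The number of boxes is $N\le Cnb_*/\lambda_*$. Let $\zeta\ge0$ be smooth and compactly supported in $(-1,1)^d$, with integer translates summing to one. For $d=0$ take $\zeta=1$.

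We use a tensor norm in the sense of \citet{var}. For a function $F_\bz(v,u)$ on $\mathcal Z$ that depends on points $\bz=(z_1,\dots,z_T)\in\mathcal Z^T$, let $\tn F$ be the infimum of $\sum_k\|\varphi_k\|_\alpha\|\psi_k\|_s$ over all countable expansions
\begin{equation}\label{eq:expand}
F_\bz(v,u)=\sum_{k\ge1}\Phi_k(\bz)\varphi_k(v)\psi_k(u),\qquad \Phi_k(\bz)=\prod_{i=1}^Tf_{ki}(z_i),
\end{equation}
with measurable $f_{ki}:\mathcal Z\to[-1,1]$. This includes functions of $\bz$ alone and, with $T=0$, functions of $(v,u)$ alone. The norm dominates the supremum, and $\tn{FF'}\le C\tn F\tn{F'}$.

Let $\mathcal G$ consist of the functions $G(v,u)$ supported in $\operatorname{supp}\zeta\times\operatorname{supp}\chi$ with $\tn G\le1$ and $\partial_uG(v,0)=0$ for all $v$. Let $\mathcal S$ be the set of pairs $(q,G)$ with $G\in\mathcal G$ and measurable $q:\mathcal Z\to[1-\eta_0,1+\eta_0]$, where $\eta_0$ is small. Given one pair for each box $\iota$, extend $q_\iota$ by one and $G_\iota$ by zero outside the box, and put
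\begin{equation}\label{eq:model}
f\propto\prod_\iota q_\iota,\qquad m=m_0+\tau\sum_\iota G_\iota .
\end{equation}
Almost every point lies in at most $2^d$ boxes. For small $\eta_0$ and $c_1$, this defines a member of $\mathcal P(\eta_1)$ with optimal dose $\theta_0$.

To move the optimal dose, put $u_*=\epsilon/b_*$ and replace each $G$ by $G+\Gamma_G\psi_0$, where
\[
\Gamma_G(v)=\frac{\epsilon b_*}{2\tau}\zeta(v)-\partial_uG(v,u_*).
\]
Since $\partial_uG(v,0)=0$ and $s\ge2$, we have $\|\partial_uG(\cdot,u_*)\|_\alpha\le Cu_*$. Hence
\begin{equation}\label{eq:Gamma}
\|\Gamma_G\|_\alpha\le C\epsilon b_*^{1-s}.
\end{equation}
If $\epsilon b_*^{1-s}$ is small, then $u_*\le1/2$ and the modified $m$ has slope $-\epsilon/2+\epsilon/2=0$ at $\theta_0+\epsilon$ for every $x$. It defines a member of $\mathcal P(\eta_1)$ with optimal dose $\theta_0+\epsilon$.

\subsection{A Function That Nearly Vanishes at the Observed Points}

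\begin{lemma}\label{lem:vanish}
Let $1\le T\le J$, $0<r\le1$ and $\Lambda=\log(e/r)$. There is a function $F_\bz$, symmetric in $z_1,\dots,z_T$, such that $\partial_uF_\bz(v,0)=1$ for all $v$ and
\[
\tn F\le C\Lambda^C/r,\qquad E\sum_{i=1}^TF_\bz(z_i)^2\le C\Lambda^Cr^{\underline e_T-2},
\]
where the expectation is for uniform $\bz$. If $T=1$, then $F_\bz(z_1)=0$.
\end{lemma}

\begin{proof}
For $T=1$ take $F=u-u_1$. Let $T\ge2$ and $h=r^{1/\kappa_T}$. We use two facts.

First, if $\varrho$ is smooth with compact support in a Euclidean space, and $y_1,\dots,y_T$ are bounded measurable maps from $\mathcal Z$ to that space, then
\begin{equation}\label{eq:fourier}
\Big\|\varrho\Big\{\sum_iy_i(z_i)\Big\}\Big\|_*\le C(\varrho,T),
\end{equation}
however large the $y_i$ are. Indeed, expand $\varrho$ in a Fourier series on a large cube containing its support and the range of the sum. The sum of the moduli of the coefficients is a Riemann sum for a constant times $\int|\hat\varrho|$, so it stays bounded as the cube grows. Each exponential factors over $i$ and splits into $2^T$ products of sines and cosines.

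Second, if $V_1,\dots,V_k$ are independent and nonnegative with $P(V_i\le t)\le Ct$ for all $t$, then for $t\le1$,
\begin{equation}\label{eq:product}
E\min\Big(1,\ t\Big/\prod_iV_i\Big)\le Ct\log^k(e/t).
\end{equation}
This follows by comparison with uniform variables and direct integration.

\emph{Step 1: a function that is small at every observed dose.} Define
\[
H(u)=h\psi_0(u/h)\quad\text{if }T\ge s-1,\qquad H(u)=u\prod_{l:|u_l|>h}(1-u/u_l)\quad\text{if }T<s-1 .
\]
In both cases $H'(0)=1$, and $H(u_i)=0$ when $|u_i|>h$. Moreover $\tn H\le Ch^{-\kappa_T}=C/r$, and the function $\bz\mapsto H(u_i)$ has norm at most $Ch$. In the second case these bounds follow by expanding the product, because $1\{|u_l|>h\}/u_l$ is bounded by $1/h$ and $u_i1\{|u_i|\le h\}$ by $h$.

\emph{Step 2: a function that usually vanishes at every observed dose.} Let $\omega(u)=\prod_i(u-u_i)$, so that $\omega'(0)=(-1)^{T-1}(\prod_iu_i)\sum_i1/u_i$. Take a smooth even $\varrho\ge0$ supported in $\{1/2\le|t|\le2\}$ with $\sum_{l\in\mathbb Z}\varrho(2^{-l}t)=1$ for $t\ne0$.

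For integers $0\le k_i\le2\log_2(1/r)$, let $1_{\mathbf k}$ indicate that $2^{-k_i-1}<|u_i|\le2^{-k_i}$ for all $i$. On this set $S_{\mathbf k}=(\prod_i2^{-k_i})\sum_i1/u_i$ satisfies $|\omega'(0)|\le|S_{\mathbf k}|\le2T$. Put
\[
\Xi=\sum_{\mathbf k}\ \sum_{l:\,r\le2^l\le4T}1_{\mathbf k}\,\varrho(2^{-l}S_{\mathbf k}).
\]
Then $0\le\Xi\le1$, and $\Xi=1$ if $|\omega'(0)|\ge2r$ and $\min_i|u_i|>r^2$. With $\tilde\varrho(t)=\varrho(t)/t$, and with the ratio read as zero where $\Xi=0$,
\[
\frac{\Xi}{\omega'(0)}=(-1)^{T-1}\sum_{\mathbf k}\sum_l1_{\mathbf k}\Big(\prod_i\frac{2^{-k_i}}{u_i}\Big)2^{-l}\tilde\varrho(2^{-l}S_{\mathbf k}).
\]
Each $S_{\mathbf k}$ is a sum of functions of single points. So \eqref{eq:fourier} gives $\tn\Xi\le C\Lambda^C$ and $\tn{\Xi/\omega'(0)}\le C\Lambda^C/r$. Define
\[
F^0(u)=\Xi\,\frac{\omega(u)}{\omega'(0)}+(1-\Xi)H(u).
\]
This function has derivative one at $0$ and norm at most $C\Lambda^C/r$. Its value $F^0(u_i)=(1-\Xi)H(u_i)$ is bounded by $Ch$ and, as a function of $\bz$, has norm at most $C\Lambda^Ch$.

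We next bound $P\{F^0(u_1)\ne0\}$. This event requires $\min_i|u_i|\le r^2$, which has probability at most $Tr^2\le Trh$, or else $|u_1|\le h$ and $|\omega'(0)|<2r$. Condition on $u_2,\dots,u_T$ and write
\[
|\omega'(0)|=P_1|1+u_1S_1|,\qquad P_1=\prod_{l\ge2}|u_l|,\quad S_1=\sum_{l\ge2}1/u_l .
\]
If $P_1\ge4r$, the second alternative forces $|S_1|>1/(2h)$, and so confines $u_1$ to an interval of length at most $8rh/P_1$. In all cases its conditional probability is at most $h\min(1,4r/P_1)$. By \eqref{eq:product} and symmetry,
\begin{equation}\label{eq:dose}
E\,F^0(u_i)^2\le C\Lambda^Ch^2\cdot rh .
\end{equation}
For $d=0$ we take $F=F^0$.

\emph{Step 3: using the continuous covariates.} Let $d\ge1$. By an angular partition of unity, write $\varrho(|y|)=\sum_{k=1}^d\varrho_k(y)$ with $\varrho_k\ge0$ smooth and supported where $|y_k|\ge1/(4\sqrt d)$. Put $\varsigma_k(y)=y_k$ if $\alpha\ge1$ and $\varsigma_k(y)=\sin y_k$ if $\alpha<1$. Then $\varrho_k/\varsigma_k$ is smooth with compact support. Define
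\[
L_i(v)=\sum\ \prod_{l\ne i}\frac{\varrho_{k_l}}{\varsigma_{k_l}}\Big(\frac{v_i-v_l}{t_l}\Big)\,\varsigma_{k_l}\Big(\frac{v-v_l}{t_l}\Big),
\]
where the sum is over $k_l\in\{1,\dots,d\}$ and integer powers of two $t_l\le4\sqrt d$ with $\prod_lt_l^{\bar\alpha}\ge rh$. There are at most $C\Lambda^C$ terms.

The factor $\varsigma_k\{(v-v_l)/t\}$ is a sum of two products of a function of $v$ and a function of $v_l$, and has norm at most $Ct^{-\bar\alpha}$. With \eqref{eq:fourier} this gives $\tn{L_i}\le C\Lambda^C/(rh)$. Also $L_i(v_l)=0$ for $l\ne i$, and $0\le L_i(v_i)\le1$. Finally, $L_i(v_i)=1$ unless $\prod_{l\ne i}|v_i-v_l|^{\bar\alpha}<2^Trh$. Applying \eqref{eq:product} to the variables $|v_i-v_l|^d$, given $v_i$, shows that this exception has probability at most $C\Lambda^C(rh)^D$.

Now take
\[
F_\bz(v,u)=F^0(u)-\sum_iF^0(u_i)L_i(v).
\]
It is symmetric and has the required slope and norm. We have $F_\bz(z_i)=F^0(u_i)\{1-L_i(v_i)\}$, and the two factors are independent. By \eqref{eq:dose}, its second moment is at most $C\Lambda^Cr^{-2}(rh)^{3+D}=C\Lambda^Cr^{\underline e_T-2}$.
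\end{proof}

\subsection{Matching Moments}

For $0\le T\le J$ and $\mathcal A\subset\{1,\dots,T\}$, define
\[
M_{T,\mathcal A}(q,G)(\bz)=\prod_{i\le T}q(z_i)\prod_{i\in\mathcal A}G(z_i).
\]

\begin{lemma}\label{lem:priors}
Let $F$ be as in Lemma~\ref{lem:vanish}, and suppose that $\epsilon b_*^{1-s}\tn F$ is below a sufficiently small constant for each $1\le T\le J$. There are countably supported probability measures $\Pi_0$ and $\Pi$ on $\mathcal S$ with the following property. If $\Pi_1$ is the image of $\Pi$ under $(q,G)\mapsto(q,G+\Gamma_G\psi_0)$, then
\begin{equation}\label{eq:match}
\Big|\int M_{T,\mathcal A}(\bz)\,d(\Pi_1-\Pi_0)\Big|\le\mathcal R_T(\bz):=C\epsilon b_*^{1-s}\sum_i|F_\bz(z_i)|
\end{equation}
for all $T\le J$ and all $\mathcal A$. The left side is zero if $\mathcal A$ is empty.
\end{lemma}

\begin{proof}
Put $I_\bz=\chi(u)(u-F_\bz)$. Since $F$ has slope one at $u=0$, an expansion \eqref{eq:expand} gives
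\[
I_\bz=\sum_k\Phi_k(\bz)\varphi_k(v)\chi(u)\{\psi_k'(0)u-\psi_k(u)\}.
\]
Each term has slope zero at $u=0$. Fix $(q,G)\in\mathcal S$. By \eqref{eq:Gamma},
\[
\Gamma_GI_\bz=\sum_kw_k\Phi_k(\bz)G_k,\qquad G_k\in\mathcal G,\quad w_k\ge0,
\]
where $\sum_kw_k$ is as small a constant as we wish, uniformly in $(q,G)$.

We claim that there is a countably supported signed measure $\Sigma_{q,G}$ on $\mathcal S$, of total variation at most $1/2$ and total mass zero, such that
\begin{equation}\label{eq:signed}
\int M_{T,\mathcal A}(\bz)\,d\Sigma_{q,G}=M_{T,\mathcal A}(q,G+\Gamma_GI_\bz)(\bz)-M_{T,\mathcal A}(q,G)(\bz)
\end{equation}
for all $1\le T\le J$, $\mathcal A$ and $\bz$.

Fix $T$. By Taylor's formula in the second argument, the right side of \eqref{eq:signed} is the sum, over $1\le l\le T$ and $k_1,\dots,k_l$, of $w_{k_1}\cdots w_{k_l}/l!$ times
\[
\Phi(\bz)\,\partial_{y_1}\cdots\partial_{y_l}M_{T,\mathcal A}(q,G_y)(\bz)\big|_{y=(1,0,\dots,0)},\qquad G_y=y_0G+\sum_{i=1}^ly_iG_{k_i}.
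\]
Here $\Phi=\Phi_{k_1}\cdots\Phi_{k_l}$ has the form $\prod_if_i(z_i)$ with $|f_i|\le1$. Because $I_\bz$ is symmetric in $\bz$, the total is unchanged if every $\Phi$ is averaged over the permutations of its arguments. With $q_t=t_0+\sum_{i=1}^Tt_iqf_i$, the averaged term equals
\begin{equation}\label{eq:polar}
\frac1{T!}\,\partial_{t_1}\cdots\partial_{t_T}\partial_{y_1}\cdots\partial_{y_l}M_{T,\mathcal A}(q_t,G_y)(\bz)\Big|_{t=0,\ y=(1,0,\dots,0)} .
\end{equation}
The same operation gives zero on every $M_{T',\mathcal A'}(q_t,G_y)$ with $T'\ne T$, including $T'=0$, since that function is homogeneous of degree $T'$ in $t$.

For $T'\le J$, all these functions are polynomials of degree at most $2J$ in $(t,y)$. On such polynomials, the linear functional in \eqref{eq:polar} is a fixed finite combination of evaluations at points of the open set
\[
|t_0-1|+2\sum_{i\ge1}|t_i|<\eta_0,\qquad\sum_{i\ge0}|y_i|<1 .
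\]
On this set $(q_t,G_y)\in\mathcal S$. So each term is represented by a signed measure on $\mathcal S$ of bounded total variation, which does not depend on $\mathcal A$ or $\bz$ and affects no other order $T'\le J$. Summing over the terms and over $T$ gives total variation at most $C\sum_{l=1}^J(\sum_kw_k)^l\le1/2$. This proves the claim.

Regard $\Sigma=\Sigma^+-\Sigma^-$ as a signed transition kernel on $\mathcal S$, and let $\Pi_*$ be the point mass at $(1,0)$. The series $\sum_{k\ge0}\Pi_*(\Sigma^-)^k$ has mass at most $2$. Multiply it by a constant $c_2$ to obtain a probability measure $\Pi$. Then $\Pi=c_2\Pi_*+\Pi\Sigma^-$, and so
\[
\Pi_0:=\Pi+\Pi\Sigma=c_2\Pi_*+\Pi\Sigma^+
\]
is nonnegative and has mass one. By \eqref{eq:signed}, the moments of $\Pi_0$ are the $\Pi$-averages of $M_{T,\mathcal A}(q,G+\Gamma_GI_\bz)(\bz)$. Those of $\Pi_1$ are the $\Pi$-averages of $M_{T,\mathcal A}(q,G+\Gamma_G\psi_0)(\bz)$. Both second arguments are bounded, and at $z_i$ they differ by $\Gamma_G(v_i)\chi(u_i)F_\bz(z_i)$. With \eqref{eq:Gamma}, this proves the lemma.
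\end{proof}

\subsection{The Distance Between the Experiments}

Draw the pairs in \eqref{eq:model} independently over the boxes, from $\Pi_0$ in the first experiment and from $\Pi_1$ in the second. We first let the design be a Poisson process with intensity $2n\prod_\iota q_\iota$ relative to the uniform distribution. For small $\eta_0$ it has at least $n$ points except with probability $e^{-cn}$, and $n$ of its points chosen at random form a sample from $f$. It therefore suffices to bound the distance between the Poisson experiments.

Color the boxes by the $2^d$ parity classes of $w_0/\delta$. Boxes of one color have disjoint interiors. Change the prior from $\Pi_0$ to $\Pi_1$ one color at a time. In each step, condition on the pairs of the other colors. The boxes of the current color are then independent, and the data outside them have the same law on both sides. In one such box the design has intensity $q\,d\mu_*$ and the outcomes have mean $m_*+\tau G\in[1/8,7/8]$. Here $\mu_*$ and $m_*$ are fixed, and $\mu_*$ is at most $C\lambda_*$ times the uniform distribution on $\mathcal Z$.

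The density of $T\le J$ points $\bz$ with outcomes $y_1,\dots,y_T$, relative to $\mu_*^{\otimes T}/T!$ and counting measure, is
\[
\exp\Big(-\int q\,d\mu_*\Big)\prod_{i\le T}q(z_i)\,(m_*+\tau G)(z_i)^{y_i}\,(1-m_*-\tau G)(z_i)^{1-y_i}.
\]
It is bounded below by a constant. Expand the exponential to order $J-T$, and expand the product in $G$. The terms without $G$ have equal averages under the two priors. Every other term carries a factor $\tau$. By \eqref{eq:match}, the two mixture densities differ by at most
\[
C\tau\sum_{k=0}^{J-T}\lambda_*^k\,E_{\bz'}\mathcal R_{T+k}(\bz,\bz')+C\lambda_*^{J-T+1},
\]
where $\bz'$ is uniform on $\mathcal Z^k$. The probability of more than $J$ points is at most $C\lambda_*^{J+1}$, and $\mathcal R_0=\mathcal R_1=0$. Squaring, integrating and applying Jensen's inequality bounds the squared Hellinger distance in one box by
\begin{equation}\label{eq:hell}
C\tau^2\sum_{T=2}^J\lambda_*^T\,E\mathcal R_T^2+C\lambda_*^{J+1}.
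\end{equation}

Now take $r=\underline\varepsilon_n/b^{s-1}\in[1/n,1]$ and $\epsilon=n^{-\eta}b_*^{s-1}r$. Then $\epsilon\ge cn^{-s\eta}\underline\varepsilon_n$, and the hypothesis of Lemma~\ref{lem:priors} holds for large $n$. By \eqref{eq:rate},
\[
nb^{2s+1}\lambda^{T-1}r^{\underline e_T}\le1
\]
for $2\le T\le s$. This also holds for larger $T$, because then $\underline e_T=\underline e_{\lfloor s\rfloor}$ and $\lambda\le1$. Summing \eqref{eq:hell} over at most $Cnb_*/\lambda_*$ boxes and using Lemma~\ref{lem:vanish} gives at most
\[
Cn^{-2\eta}(\log n)^C\sum_{T=2}^Jnb^{2s+1}\lambda^{T-1}r^{\underline e_T}+Cn\lambda_*^J\ \longrightarrow\ 0 .
\]
Squared Hellinger distance is subadditive over independent boxes, and the bound is uniform in the conditioning. Each of the $2^d$ steps therefore changes the data distribution by $o(1)$ in total variation. This proves the first statement.

If $K/n^2\to\infty$, use the same construction with $J=1$, $b_*=a_0$, $r=1$ and a small constant $\epsilon$. The sum of \eqref{eq:hell} over the boxes is then at most $Cn^2/K\to0$. \qed

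\section{Proof of Theorem \ref{thm:mis}}

If $b=n^{-1/(2s+1)}$, the two curves used for that case above apply. Otherwise keep $b_*,\delta,\tau,\lambda_*$ and $J$. Partition $[0,1]^d$ in each stratum into cubes of side $1/\lceil1/\delta\rceil$. Multiplying the cubes by $[\theta_0-b_*,\theta_0+b_*]$ gives disjoint boxes, which we identify with $\mathcal Z$. Their number $N$ is of order $nb_*/\lambda_*$ and tends to infinity.

Choose a finitely supported signed measure $\Sigma$ on $[1-\eta_0,1+\eta_0]$ with total mass one and $\int t^k\,d\Sigma=0$ for $1\le k\le J$. Lagrange extrapolation to $t=0$ provides one. Independently in each box, draw $t_\iota$ from $|\Sigma|/\|\Sigma\|$ and let $o_\iota$ be the sign of $\Sigma(\{t_\iota\})$. Use \eqref{eq:model} with $q_\iota=t_\iota$ and $G_\iota=\pm o_\iota\zeta\psi_0$, taking one sign for each experiment. All the resulting distributions belong to the class in the theorem.

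The moments $M_{T,\mathcal A}$ with $T\le J$ agree in the two experiments. For even $\#\mathcal A$ they do not involve the sign, and for odd $\#\mathcal A$ they are multiples of $\int t^Td\Sigma=0$. The argument for \eqref{eq:hell} applies with $\mathcal R_T=0$, so the total variation distance tends to zero.

The value of the constant dose $a$ has derivative at $\theta_0$ equal to
\[
\pm\frac{\tau\bar\zeta}{b_*}\cdot\frac{\sum_\iota o_\iota\{1+2b_*(t_\iota-1)\}}{\sum_\iota\{1+2b_*(t_\iota-1)\}},
\]
where $\bar\zeta>0$ is the average of $\zeta$ over $Q$. The terms in the numerator are bounded and independent, with mean $(1-2b_*)/\|\Sigma\|\ge1/(2\|\Sigma\|)$. With probability tending to one, the derivative thus has the sign of the experiment and modulus at least $cb_*^{s-1}$.

The value is concave in $a$ and its derivative is Lipschitz with constant one. Its maximizers in the two experiments therefore lie on opposite sides of $\theta_0$, at distance at least $cb_*^{s-1}$ from it. Since $b_*\ge a_0n^{-\eta}b$ and $\eta$ is arbitrary, the first statement follows. If $K\ge n^{1+\eta}$, then $b_*=a_0$, which gives the second. \qed

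\end{document}
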